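\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\BM{{\mathbb M}}
\def\BR{{\mathbb R}}
\def\BC{{\mathbb C}}
\def\CT{{\cal T}}
\def\CW{{\cal W}}
\def\tr{\mathop{\rm tr}}
\def\Var{\mathop{\rm Var}}
\def\qed{\hfill $\Box$ \vskip 5pt}

\begin{document}

\title{How far from distribution free is the $Z$-process method
under inhomogeneous information?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $Z$-process test of Negri and Nishiyama for a change in a $d$-dimensional parameter
is asymptotically distribution free when the Fisher information grows linearly in time.
We study how far this can be extended, assuming that the limit of the score is Gaussian given the information.
For $d\geq2$, no continuous positive definite weight depending on time and on the current information,
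and bounded in the linear case, makes the supremum type statistic distribution free,
even if the information matrices commute.
The Cram\'er--von Mises statistic integrated against the information is distribution free
in the commuting case, but not in general.
Our main result is an explicit weighted sum of chi-squares which dominates all of its null limits in the convex order.
A cosine design shows that this bound is sharp up to the first term of the sum.
In particular, non-commutativity multiplies the variance by at most $3$.
As $d\to\infty$ this factor is best possible, and the worst asymptotic size of the nominal $5\%$ test tends to $17.1\%$.
Linear regression, a volatility model and Cox's model serve as examples.
\end{abstract}

\section{Introduction}
Negri and Nishiyama (2012) formulated the $Z$-process method so as to include models whose
Fisher information is random and inhomogeneous in time.
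Their test is distribution free in the homogeneous case.
We ask whether a better quadratic statistic could remove this restriction and, if not, how large the error can be.
The two themes below correspond to the two usual types of statistics.

\subsection{Theme I: Supremum type statistics}
To fix ideas, let $X_1,\dots,X_n$ be independent with densities $f_{n,k}(\cdot;\theta)$, $\theta\in\BR^d$. Put
\[
\dot{\BM}_n(u,\theta)=\frac1n\sum_{k=1}^{[un]}\frac{\partial}{\partial\theta}\log f_{n,k}(X_k;\theta),\quad u\in[0,1],
\]
and let $\widehat\theta_n$ solve $\dot{\BM}_n(1,\theta)=0$.
Suppose that the information in the first $[un]$ observations, divided by $n$, converges to $V(u)$,
and choose coordinates in which $V(1)=I_d$.
Under the usual regularity conditions, $\sqrt n\dot{\BM}_n(\cdot,\theta_0)$ converges to a centered Gaussian process $M_V$
with $E[M_V(s)M_V(t)^\top]=V(s\wedge t)$, and the $Z$-process $\sqrt n\dot{\BM}_n(\cdot,\widehat\theta_n)$ converges to
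\begin{equation}\label{Z}
Z_V(u)=M_V(u)-V(u)M_V(1).
\end{equation}
When $V(u)=uI_d$, this is a vector $B^\circ$ of independent standard Brownian bridges.

Horv\'ath and Parzen (1994) used the supremum of $\|Z_V(u)\|^2$ in the homogeneous case,
and Negri and Nishiyama (2012) inserted the weight $uV(u)^{-1}$ for the general case.
Hjort and Koning (2002, end of Section 5) observed that inhomogeneity is harmless for $d=1$
but defeats the usual standardizations for $d\geq2$, and left the problem open.
The known remedies are simulation (Lin, Wei and Ying (1993), Hansen (2000)) and a transformation of the whole path (Khmaladze (1981)).
For scalar time series, Heinrichs and Mies (2026) obtain pivotal bounds from invariance under time changes.

In Section \ref{I} we show that reweighting is not a remedy when $d\geq2$.
No continuous positive definite weight $A(u,V(u))$, bounded along $V(u)=uI_d$, gives a distribution free supremum,
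even among models in which all the $V(u)$'s commute.

\subsection{Theme II: Integral type statistics}
Nyblom (1989) and Hjort and Koning (2002) integrate the squared norm of the $Z$-process with respect to $du$.
Let us integrate against the information instead, as Kval{\o}y and Neef (2004) do coordinatewise in Cox's model:
\[
\CW(V)=\int_0^1Z_V(u)^\top dV(u)\,Z_V(u).
\]
If the $V(u)$'s commute, each coordinate can be time-changed separately.
Then $\CW(V)$ has the law of ${\cal K}_d=\int_0^1\|B^\circ(u)\|^2du$, tabulated by Kiefer (1959),
which has mean $d/6$ and variance $d/45$.
Thus non-commutativity is the only obstacle left, and the main purpose of this paper is to measure it.

We always have $\CW(V)=^d\sum_k\lambda_k(V)\xi_k^2$, with $\lambda_1(V)\geq\lambda_2(V)\geq\cdots$ and
independent standard Gaussian $\xi_k$'s. Put
\begin{equation}\label{q}
q_d(x)=\left\{\frac1{2\pi}\log\left(1+\frac{2d}x\right)\right\}^2,\quad x>0.
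\end{equation}
We prove in Section \ref{II} that, for all $d\geq1$ and $m\geq1$,
\begin{equation}\label{main}
\sum_{k=1}^mq_d(k)\ \leq\ \sup_V\sum_{k=1}^m\lambda_k(V)\ \leq\ \int_0^mq_d(x)dx,
\end{equation}
and that one and the same $V$ gives the lower bound for every $m$.
The mean of $\CW(V)$ is always $d/6$, and its variance lies between $d/45$ and $d/15$.
If Kiefer's critical value of level $\alpha<1/2$ is used, the worst size tends to $1-\Phi(z_\alpha/\sqrt3)$ as $d\to\infty$.
We are not aware of any earlier sharp bound for this family of null laws.

The link with operator theory is that the $\lambda_k(V)$'s are the squared singular values of $J(I-P)$,
where $P$ is a projection of rank $d$ (the hat matrix, in regression) and $J$ is its lower triangular part.
The logarithmic growth of the norm of such a $J$ is classical; see Gohberg and Krein (1970).
Sharp Schatten norm bounds for general Volterra operators are given by Long (2026),
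who uses the tracial joint spectral measure of Hein\"avaara (2023).
These bounds do not exploit that $P$ is a projection.
For the Schatten $4$-norm the best general constant is $1+\sqrt2$, which bounds the inflation of the variance by
$90(1+\sqrt2)^4/16\approx191$, whereas the truth is $3$.

The shape of $q_d$ was suggested by the formula of Stein and Weiss (1959) for the Hilbert transform of an indicator function,
as refined by Colzani, Laeng and Monz\'on (2010).
Our proof also borrows Hein\"avaara's construction, and the classical device of proving inequalities for conjugate functions
by solving a Dirichlet problem.
The new step is to apply them to the pair $(J+J^*,J^*J)$, in place of the real and imaginary parts of $J$.
This is what yields all the partial sums in (\ref{main}).

\subsection{Notations and examples}\label{notations}
Norms of vectors and matrices are Euclidean, and symmetric matrices are ordered as quadratic forms.
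We write $\Phi$ for the standard Gaussian distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.
A {\em clock} is a continuous, non-decreasing function $V$ from $[0,1]$ to the symmetric $d\times d$ matrices
with $V(0)=0$ and $V(1)=I_d$.
It is {\em commuting} if $V(s)V(t)=V(t)V(s)$ for all $s,t$.
The {\em cosine clock} is
\[
V_d^{\cos}(u)=\int_0^ub_d(s)b_d(s)^\top ds,\quad
b_d(s)=(1,\sqrt2\cos\pi s,\dots,\sqrt2\cos(d-1)\pi s)^\top.
\]

In a general model, let $R_n$ be the rate matrix and $\widehat V_n(u)$ a non-decreasing estimator of the information
up to time $u$, with $\widehat V_n(0)=0$. Put
\[
Z_n(u)=\widehat V_n(1)^{-1/2}R_n\dot{\BM}_n(u,\widehat\theta_n),\quad
V_n(u)=\widehat V_n(1)^{-1/2}\widehat V_n(u)\widehat V_n(1)^{-1/2}.
\]
Our results concern the following behavior under the null hypothesis.

\vskip5pt
[N] $(Z_n,V_n)\to^d(Z,V)$ in $D[0,1]$, where $V$ is a possibly random clock and,
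given $V$, the process $Z$ has the law of (\ref{Z}).
\vskip5pt

The limits are continuous and the variations of the $V_n$'s are bounded, so [N] implies
$\CW_n=\int_0^1Z_n^\top dV_n\,Z_n\to^d\CW(V)$.
We state the theorems for non-random clocks.
The upper bounds for expectations and probabilities extend to random ones by conditioning.

{\bf Remark.}
Negri and Nishiyama (2012) write the limit of the score as $(u^{-1}V(u))^{1/2}B(u)$, with a Brownian motion $B$.
If $V(u)$ is regular for $u>0$, this process has covariance $V(s\wedge t)$ only when $V$ is linear.
Since the martingale central limit theorem gives the covariance $V(s\wedge t)$, we work with $M_V$.

\vskip10pt
{\em Example A: Linear regression.}
We observe $Y_k=x_k^\top\theta+\varepsilon_k$, $k=1,\dots,n$, with a non-random design of rank $d$
and independent standard Gaussian errors.

\vskip10pt
{\em Example B: Volatility of diffusion process.}
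The solution to $dX_t=S(X_t)dt+e^{\theta^\top g(X_t)}dw_t$, where $w$ is a Wiener process,
is observed at the times $k/n\in[0,1]$. The drift $S$ is a nuisance.

\vskip10pt
{\em Example C: Cox's regression model.}
Counting processes $N^1,\dots,N^n$ with intensities $\alpha(t)e^{\theta^\top x_t^k}$ are observed on $[0,1]$.
The baseline hazard is a nuisance.

\vskip10pt
Sections \ref{A}, \ref{B} and \ref{C} show that the cosine clock occurs, exactly or as a limit, in each of these models.

\section{Supremum type statistics}\label{I}

Let $A(u,\Sigma)$ be a positive definite matrix which depends continuously on $u\in(0,1)$ and on
the symmetric matrix $\Sigma$ with $0<\Sigma<I_d$. Suppose that $\sup_u\|A(u,uI_d)\|<\infty$.
For a clock with $0<V(u)<I_d$ on $(0,1)$, put
\[
\CT(V)=\sup_{u\in(0,1)}Z_V(u)^\top A(u,V(u))Z_V(u).
\]
The weight of Horv\'ath and Parzen is $A=I_d$, and that of Negri and Nishiyama is $A=u\Sigma^{-1}$.

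\begin{theorem}\label{sup}
Let $d\geq2$ and $V_0(u)=uI_d$.
For every weight $A$ as above there exists a piecewise linear, commuting clock $V_1$, with $0<V_1(u)<I_d$ on $(0,1)$,
such that $\CT(V_0)$ and $\CT(V_1)$ have different laws.
\end{theorem}

{\bf Remark.} For $d=1$ the weight $A=1$ gives $\sup_u|B^\circ(u)|^2$ for every clock.

\vskip10pt
{\it Proof.}
We compare small ball probabilities.
For a bounded, open, convex set $D\subset\BR^r$ containing $0$, let $\kappa(D)$ be the first Dirichlet eigenvalue of $-\frac12\Delta$,
and let $p^D_t$ be the Dirichlet heat kernel.
A Brownian bridge of duration $\delta$ stays in $\varepsilon D$ with probability $(2\pi t)^{r/2}p_t^D(0,0)$, where $t=\delta/\varepsilon^2$.
The eigenfunction expansion therefore gives
\begin{equation}\label{small}
-\varepsilon^2\log\Pr(\mbox{the bridge stays in }\varepsilon D)\to\delta\kappa(D),\quad\mbox{as }\varepsilon\to0.
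\end{equation}

Let $A_0=A(\frac12,\frac12I_d)$ have eigenvalues $\alpha_j$ and orthonormal eigenvectors $e_j$.
Let $\kappa_0$ be the value of $\kappa$ for the ellipsoid $\{x^\top A_0x<1\}$.
Its value for the circumscribed box $\{\alpha_j(e_j^\top x)^2<1,\ \forall j\}$ is $\kappa_1=\frac{\pi^2}8\sum_j\alpha_j$.
Since $d\geq2$, the box is strictly larger, so $\kappa_0>\kappa_1$.
Fix $\rho>1$ with $\kappa_0/\rho>\rho\kappa_1$.

Divide $I_\delta=[\frac12,\frac12+\delta]$ into $d$ equal parts.
Let $V_1=V_0$ outside $I_\delta$, and let $V_1$ have derivative $d\cdot e_je_j^\top$ on the $j$-th part.
This is a commuting clock. We choose $\delta<1/2$ so small that
\[
A_0/\rho\leq A(u,V_i(u))\leq\rho A_0,\quad u\in I_\delta,\quad i=0,1.
\]
Put $|z|_i=\sup_u\{z(u)^\top A(u,V_i(u))z(u)\}^{1/2}$. This norm is dominated by a multiple of the uniform norm.

Let $U$ consist of $0$, $1$ and the $d+1$ division points, and let $Y_i$ be $M_{V_i}$ minus its linear interpolation on $U$.
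As $V_i$ is linear between the points of $U$, the process $Y_i$ is made of independent bridges and is independent of $(M_{V_i}(u))_{u\in U}$.
The difference $L_i=Z_{V_i}-Y_i$ is a linear function of the latter vector.
By independence and Anderson's (1955) inequality,
\[
\Pr(|Y_i|_i\leq\varepsilon-\varepsilon^2)\Pr(|L_i|_i\leq\varepsilon^2)
\leq\Pr(\CT(V_i)\leq\varepsilon^2)\leq\Pr(|Y_i|_i\leq\varepsilon).
\]
For small $\varepsilon$ the factor involving $L_i$ is at least a power of $\varepsilon$. Hence
\[
\gamma_i:=\limsup_{\varepsilon\to0}\{-\varepsilon^2\log\Pr(\CT(V_i)\leq\varepsilon^2)\}
=\limsup_{\varepsilon\to0}\{f(\varepsilon)+g_i(\varepsilon)\},
\]
where $f$ and $g_i$ are the contributions to $-\varepsilon^2\log\Pr(|Y_i|_i\leq\varepsilon)$ of the bridges outside and inside $I_\delta$.
The function $f$ does not depend on $i$, and it is bounded near $0$ by (\ref{small}).

On $I_\delta$, the process $Y_0$ is a $d$-dimensional bridge of duration $\delta$, so $\liminf g_0\geq\delta\kappa_0/\rho$.
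On the $j$-th part, $Y_1$ is $e_j$ times a scalar bridge of duration $\delta$ run at speed $d$,
so $\limsup g_1\leq\delta\rho\kappa_1$. Therefore $\gamma_0>\gamma_1$.
\qed

\section{Integral type statistics}\label{II}

Replacing $u$ by $\tr V(u)/d$ does not change the law of $\CW(V)$, and it makes $V$ Lipschitz.
So we may assume that $V(u)=\int_0^ub(s)b(s)^\top ds$ for a bounded $d\times r$ matrix valued function $b$.
On ${\cal H}=L^2([0,1];\BR^r)$, define
\[
Jf(u)=b(u)^\top\int_0^ub(s)f(s)ds,\quad P=J+J^*,\quad Q=I-P.
\]
Since $V(1)=I_d$, the map $v\mapsto b^\top v$ is an isometry from $\BR^d$ into ${\cal H}$, and $P$ is the orthogonal projection onto its range.
Take $M_V=\int b\,dB$. Then $b(u)^\top Z_V(u)$ is the Wiener integral of
$s\mapsto b(u)^\top(1\{s<u\}I_d-V(u))b(s)$, which is the kernel of the Hilbert--Schmidt operator $JQ$. Hence
\[
\CW(V)=\|b^\top Z_V\|_{\cal H}^2=^d\sum_{k=1}^\infty\lambda_k(V)\xi_k^2,
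\]
where $\lambda_1(V)\geq\lambda_2(V)\geq\cdots$ are the eigenvalues of $QJ^*JQ$.

With $q_d$ from (\ref{q}), put
\[
\mu_k=\int_{k-1}^kq_d(x)dx\quad\mbox{and}\quad\CW_d^*=\sum_{k=1}^\infty\mu_k\xi_k^2.
\]
The set $\{q_d>s^2\}$ has length $2d/(e^{2\pi s}-1)$. So, for integers $p\geq1$,
\begin{equation}\label{Bernoulli}
\int_0^\infty q_d(x)^pdx=\int_0^\infty\frac{4pd\,s^{2p-1}}{e^{2\pi s}-1}ds=d\beta_p,\quad
\beta_p=\frac{2(2p)!\,\zeta(2p)}{(2\pi)^{2p}}.
\end{equation}
The numbers $\beta_1=\frac16$, $\beta_2=\frac1{30}$, $\beta_3=\frac1{42},\dots$ are the absolute values of the Bernoulli numbers of even index.

The next two theorems are the main results of the paper.

\begin{theorem}\label{upper}
Let $d\geq1$ and let $V$ be any clock.

(i) If $V$ is commuting, then $\CW(V)=^d{\cal K}_d$. In general,
\[
E[\CW(V)]=\frac d6,\quad
\Var\CW(V)=\frac d{45}+2\left\|\int_0^1V\,dV\,V-\frac13I_d\right\|^2.
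\]

(ii) For every $m\geq1$,
\begin{equation}\label{major}
\sum_{k=1}^m\lambda_k(V)\leq\int_0^mq_d(x)dx.
\end{equation}
Consequently $E[\psi(\CW(V))]\leq E[\psi(\CW_d^*)]$ for every convex $\psi:\BR\to\BR$,
and $\sum_k\lambda_k(V)^p\leq d\beta_p$ for every integer $p\geq1$.
In particular $\Var\CW(V)\leq d/15$, and
\begin{equation}\label{tail}
\Pr\left(\CW(V)>\frac d6+2\sqrt{\frac{dx}{30}}+2\mu_1x\right)\leq e^{-x},\quad\forall x>0.
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
For all $d\geq1$ and $m\geq1$,
\[
\sum_{k=1}^m\lambda_k(V_d^{\cos})\geq\sum_{k=1}^mq_d(k)\geq\sum_{k=2}^{m+1}\mu_k.
\]
Consequently $E[\psi(\CW(V_d^{\cos}))]\geq E[\psi(\CW_d^*-\mu_1\xi_1^2)]$ for every non-decreasing convex $\psi$.
For $d\geq2$ we have $\lambda_1(V_d^{\cos})\geq49/(36\pi^2)$, so $\CW(V_d^{\cos})$ does not have the law of ${\cal K}_d$,
whose largest weight is $1/\pi^2$.
\end{theorem}

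\begin{corollary}\label{cor}
In the following, the suprema are taken over all clocks of dimension $d$.

(i) $\log(2d+1)\leq2\pi\sup_V\sqrt{\lambda_1(V)}\leq\log(2d+1)+\sqrt2$.

(ii) For every fixed integer $p\geq1$, $\sup_V\sum_k\lambda_k(V)^p=d\beta_p+O((\log d)^{2p})$ as $d\to\infty$.

(iii) Let $\alpha\in(0,1/2)$, and define $c_{d,\alpha}$ by $\Pr({\cal K}_d>c_{d,\alpha})=\alpha$. Then
\[
\lim_{d\to\infty}\sup_V\Pr(\CW(V)>c_{d,\alpha})
=\lim_{d\to\infty}\Pr(\CW(V_d^{\cos})>c_{d,\alpha})=1-\Phi(z_\alpha/\sqrt3).
\]
\end{corollary}

{\bf Remark.}
The limit in (iii) is about $0.171$ for $\alpha=0.05$ and $0.090$ for $\alpha=0.01$.
For ${\cal K}_d$ the sum in (ii) equals $d\zeta(2p)/\pi^{2p}$.
Hence the $p$-th cumulant is inflated at most by the factor $(2p)!/2^{2p-1}$, and no smaller factor works for all $d$.
Here $n\to\infty$ is taken before $d\to\infty$.
We do not determine the exact value of the supremum in (\ref{main}) for a fixed $d\geq2$.

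\vskip10pt
The proof of Theorem \ref{upper} uses two lemmas on matrices.
We claim no novelty for the first.
It is a variant of Hein\"avaara's (2023) theorem, and positive planar measures for pinchings are studied by Dinh, Le and Vuong (2026).
We include a proof, along Hein\"avaara's lines, of the form that we need.

\begin{lemma}\label{measure}
Let $P$ be an orthogonal projection and $C$ a symmetric matrix on $\BR^N$. Put $Q=I-P$ and $C_0=PCP+QCQ$.
There exists an integrable function $\sigma\geq0$ on $\BR^2$, vanishing outside
${\cal N}=\{(v^*Pv,v^*Cv):v\in\BC^N,\|v\|=1\}$, such that
\[
\tr f(xP+yC)=\tr f(xP+yC_0)+y^2\iint f''(xa+yc)\sigma(a,c)\,da\,dc
\]
for all polynomials $f$ and all $x,y\in\BR$.
\end{lemma}

The second lemma is the core of the paper.

\begin{lemma}\label{key}
Let $J$ be a real $N\times N$ matrix whose eigenvalues are all real.
Suppose that $P=J+J^\top$ is an orthogonal projection of rank $d\geq1$, and put $Q=I-P$.
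Then the eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ of $QJ^\top JQ$, continued by zeros, satisfy
$\sum_{k=1}^m\lambda_k\leq\int_0^mq_d(x)dx$ for every $m\geq1$.
\end{lemma}

{\it Proof of Lemma \ref{measure}.}
For $a\notin\{0,1\}$, let $t_1,\dots,t_N$ be the roots of $t\mapsto\det(C-cI+t(P-aI))$, and put
\[
\sigma(a,c)=\frac1{2\pi}\sum_{j=1}^N|{\rm Im}\,t_j|;
\]
put $\sigma=0$ for $a\in\{0,1\}$.
If $t$ is a non-real root with a unit null vector $v$, then $v^*Cv-c+t(v^*Pv-a)=0$ forces $(a,c)=(v^*Pv,v^*Cv)$.
So $\sigma$ vanishes outside ${\cal N}$.
The polynomial formed with $C_0$ in place of $C$ has the same leading coefficient,
and its roots are real because $C_0$ commutes with $P$.

Let $\alpha_j(t)$ and $\alpha_j^0(t)$ be the ordered eigenvalues of $C+tP$ and $C_0+tP$, and put
\[
\sigma_R(a,c)=\frac1{2\pi^2}\int_{-R}^R\sum_{j=1}^N\log\left|\frac{\alpha_j(t)-ta-c}{\alpha_j^0(t)-ta-c}\right|dt.
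\]
The integrand is the logarithm of the modulus of the ratio of the two polynomials.
Elementary integration gives $\int_{-R}^R\log|1-z/t|dt\to\pi|{\rm Im}\,z|$ as $R\to\infty$, uniformly for bounded $z\in\BC$.
Hence $\sigma_R(a,\cdot)\to\sigma(a,\cdot)$ locally uniformly for each $a\notin\{0,1\}$.

With $X=PCQ-QCP$ we have $XP-PX=C_0-C$, so that
\[
e^{X/t}(C+tP)e^{-X/t}=C_0+tP+O(1/|t|),\quad\mbox{as }|t|\to\infty.
\]
The matrix $e^{X/t}$ is orthogonal, so Weyl's inequality yields $\sum_j|\alpha_j(t)-\alpha_j^0(t)|\leq K/(1+|t|)$ for a constant $K$.
Thus $D(x,y)=\tr e^{i(xP+yC)}-\tr e^{i(xP+yC_0)}$ satisfies, for $y\neq0$,
\begin{equation}\label{D}
|D(x,y)|\leq\frac{Ky^2}{|x|+|y|}\leq\frac{K|y|(1+|y|)}{1+|x|}.
\end{equation}

Let $\eta$ be smooth with compact support, and write $\eta(c)=\int e^{iyc}\widehat\eta(y)dy$.
The Fourier multiplier of the Hilbert transform gives
$\int\log|s-c|\,\eta''(c)dc=\pi\int|y|e^{iys}\widehat\eta(y)dy$.
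By Fubini's theorem and the substitution $x=ty$,
\[
\int\sigma_R(a,c)\eta''(c)dc=\frac1{2\pi}\int e^{-ixa}G_R(x)dx,\quad
G_R(x)=\int_{|y|\geq|x|/R}D(x,y)\widehat\eta(y)dy.
\]
By (\ref{D}), $G_R$ converges in $L^2(\BR)$ to $G(x)=\int D(x,y)\widehat\eta(y)dy$.
By Plancherel's theorem, $a\mapsto\int\sigma(a,c)\eta''(c)dc$ is therefore in $L^2(\BR)$ and has Fourier transform $G$.
It vanishes outside $[0,1]$, so it is integrable.
Choosing $\eta''=1$ on $[-\|C\|,\|C\|]$, we see that $\sigma$ is integrable.

For general $\eta$, the identity just proved holds at every $x$ by continuity, and it reads
\[
\int\left\{D(x,y)+y^2\iint e^{i(xa+yc)}\sigma(a,c)\,da\,dc\right\}\widehat\eta(y)dy=0.
\]
The expression in braces is continuous and of polynomial growth, and $\eta$ is arbitrary, so the expression vanishes.
Replace $(x,y)$ by $(sx,sy)$ and compare the powers of $s$.
\qed

\vskip10pt
{\it Proof of Lemma \ref{key}.}
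We apply Lemma \ref{measure} to $P$ and $C=J^\top J$.
For a unit vector $v$ we have $v^*Pv=2{\rm Re}(v^*Jv)$ and $v^*Cv=\|Jv\|^2$. Hence
\begin{equation}\label{range}
{\cal N}\subset\{0\leq a\leq1,\ c\geq a^2/4\}=\{(2x,x^2+y^2):0\leq x\leq1/2,\ y\in\BR\}.
\end{equation}
Taking eigenvectors for $v$, we also see that the eigenvalues $\rho_1,\dots,\rho_N$ of $J$ lie in $[0,1/2]$. Their sum is $d/2$.

{\em Step 1: a trace identity.}
Let $(a_j,c_j)$ be the joint eigenvalues of the commuting pair $(P,C_0)$. For a polynomial $h(a,c)$, put
\[
\Lambda(h)=\sum_{j=1}^Nh(a_j,c_j)+\iint\partial_c^2h(a,c)\,\sigma(a,c)\,da\,dc.
\]
Lemma \ref{measure} says that $\Lambda((za-z^2c)^l)=\tr(zP-z^2C)^l$ for all $l\geq1$ and $z\in\BR$.
Define polynomials $h_k$ by $h_0=1$ and
\[
-\frac12\log(1-za+z^2c)=\sum_{k\geq1}h_k(a,c)\frac{z^k}k.
\]
Then $h_k(2x,x^2+y^2)={\rm Re}(x+iy)^k$.
Since $I-zP+z^2C=(I-zJ^\top)(I-zJ)$, taking logarithms of determinants gives the identity of power series
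\begin{equation}\label{det}
\sum_{l\geq1}\frac1l\tr(zP-z^2C)^l=2\sum_{k\geq1}\frac{z^k}k\sum_{j=1}^N\rho_j^k.
\end{equation}
Comparing coefficients, we obtain
\begin{equation}\label{trace}
\Lambda(h_k)=\sum_{j=1}^N\rho_j^k,\quad k\geq0,
\end{equation}
the case $k=0$ being trivial.

{\em Step 2: a harmonic polynomial.}
Fix a real polynomial $g$, and put $\phi(s)=\int_0^s(s-c)g(c)^2dc$.
Let $\tau$ be the exit time from $(0,1/2)$ of a Brownian motion started at $x\in[0,1/2]$,
and let ${\cal E}$ be the event that it exits at $0$.
With an independent standard Gaussian $\xi$, put
\[
H(x,y)=E[\phi((y+\sqrt\tau\xi)^2)1_{\cal E}].
\]
The classical formula for the exit time gives
\begin{equation}\label{exit}
E[e^{t(y+\sqrt\tau\xi)}1_{\cal E}]=e^{ty}E[e^{t^2\tau/2}1_{\cal E}]
=e^{ty}\frac{\sin(t(\frac12-x))}{\sin(t/2)},\quad|t|<2\pi.
\end{equation}
The Taylor coefficients in $t$ of the right-hand side are harmonic polynomials in $(x,y)$.
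So $H$ is a harmonic polynomial. It is even in $y$, and hence a real linear combination of the functions ${\rm Re}(x+iy)^k$.

Let $h$ be the same combination of the $h_k$'s, so that $H(x,y)=h(2x,x^2+y^2)$.
From $H(0,y)=\phi(y^2)$ and $H(\frac12,y)=0$ we get the polynomial identities $h(0,c)=\phi(c)$ and $h(1,c)=0$.
The $c_j$'s with $a_j=0$ are the eigenvalues of $QCQ$ on the range of $Q$, and $\phi(0)=0$.
Thus (\ref{trace}) yields
\begin{equation}\label{identity}
\sum_k\phi(\lambda_k)+\iint\partial_c^2h(a,c)\,\sigma(a,c)\,da\,dc=\sum_{j=1}^NH(\rho_j,0).
\end{equation}

{\em Step 3: the integral in (\ref{identity}) is non-negative.}
By (\ref{range}), it suffices to show that $\delta\mapsto H(x,\sqrt\delta)$ is convex on $[0,\infty)$ for every $x\in[0,1/2]$.
Fix the value of $\tau$, and put $X_r=(\sqrt\delta+\sqrt\tau\xi_1)^2+\tau(\xi_2^2+\cdots+\xi_r^2)$. For small $t$,
\[
E[e^{tX_r}]=(1-2t\tau)^{-r/2}\exp\left(\frac{t\delta}{1-2t\tau}\right),
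\]
so that $\partial_\delta^2E[e^{tX_1}]=t^2E[e^{tX_5}]$.
Comparing the powers of $t$ gives $\partial_\delta^2E[\phi(X_1)]=E[\phi''(X_5)]\geq0$.
Averaging over $\tau$ on the event ${\cal E}$ preserves the convexity.

{\em Step 4: the right-hand side of (\ref{identity}).}
The function $\phi$ is convex and non-decreasing on $[0,\infty)$, so $y\mapsto\phi(y^2)$ is convex, and so is $y\mapsto H(x,y)$.
As $H$ is harmonic, $x\mapsto H(x,0)$ is concave on $[0,1/2]$. Since $H(0,0)=0$,
\[
\sum_{j=1}^NH(\rho_j,0)\leq\partial_xH(0,0)\sum_{j=1}^N\rho_j=\frac d2\,\partial_xH(0,0).
\]
The derivative of (\ref{exit}) in $x$ at $(0,0)$ is
$-t\cot(t/2)=-2+2\sum_{p\geq1}\beta_pt^{2p}/(2p)!$.
So a monomial $s^p$ in $\phi$, $p\geq1$, contributes $2\beta_p$ to $\partial_xH(0,0)$.
Using (\ref{Bernoulli}), (\ref{identity}) and Step 3, we conclude that
\begin{equation}\label{phi}
\sum_k\phi(\lambda_k)\leq\int_0^\infty\phi(q_d(x))dx.
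\end{equation}

{\em Step 5: partial sums.}
For $c\geq0$, put
\[
F(c)=\int_0^\infty(q_d(x)-c)_+dx-\sum_k(\lambda_k-c)_+
=\int_{\sqrt c}^\infty\frac{4d\cdot s}{e^{2\pi s}-1}\,ds-\sum_k(\lambda_k-c)_+.
\]
This function is continuous, and $e^{\sqrt c}F(c)$ is bounded.
Inequality (\ref{phi}) says that $\int_0^\infty F(c)g(c)^2dc\geq0$ for every polynomial $g$.

Polynomials are dense in $L^2([0,\infty),e^{-\sqrt c}dc)$.
Indeed, the substitution $c=s^2$ identifies this space with the even functions in $L^2(\BR,|s|e^{-|s|}ds)$,
and the latter measure has an exponential moment.
The inequality therefore holds for every $g$ in this space, and so $F\geq0$.
Taking $c=q_d(m)$, we get
\[
\sum_{k=1}^m\lambda_k\leq mc+\sum_k(\lambda_k-c)_+\leq mc+\int_0^\infty(q_d(x)-c)_+dx=\int_0^mq_d(x)dx.
\]
\qed

\vskip10pt
{\it Proof of Theorem \ref{upper}.}
Divide $[0,1]$ into $n$ equal intervals $\Delta_1,\dots,\Delta_n$.
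Let $J_n$ have the kernel $\epsilon_n(u,s)b(u)^\top b(s)$, where $\epsilon_n(u,s)$ is $1$, $\frac12$ or $0$
according as $s$ lies in an earlier interval than $u$, in the same one, or in a later one.
Then $J_n+J_n^*=P$, and $J_n\to J$ in the Hilbert--Schmidt norm.
Hence $C_n=J_n^*J_n$ converges to $C=J^*J$ in the trace norm.

The ranges of $J_n$ and $J_n^*$ lie in the finite-dimensional space $\bigoplus_k\{1_{\Delta_k}b^\top v:v\in\BR^d\}$.
On this space $J_n$ is block triangular, with symmetric diagonal blocks of norm $O(1/n)$.
So its eigenvalues are real and $O(1/n)$, and Lemma \ref{key} applies to it.

(i) If $V$ is commuting, then $V(u)={\rm diag}(\tau_1(u),\dots,\tau_d(u))$ in a fixed orthonormal basis, and
$\CW(V)=^d\sum_j\int_0^1B^{\circ,(j)}(\tau_j(u))^2d\tau_j(u)={\cal K}_d$.

In general, write (\ref{det}) for $J_n$ and let $n\to\infty$.
The $\rho_j$'s are non-negative, have sum $d/2$ and tend to zero uniformly, so the coefficients of $z^2,\dots,z^5$ tend to zero.
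This gives
\[
\frac d2-\tr C=\frac d3-\tr PC=\frac d4-\tr PC+\frac12\tr C^2=\frac d5-\tr PC+\tr PC^2=0.
\]
So $\tr C=d/2$, $\tr PC=d/3$, $\tr C^2=d/6$ and $\tr PC^2=2d/15$. In particular $\sum_k\lambda_k(V)=d/6$.
Under the isometry $v\mapsto b^\top v$, the operator $PCP$ corresponds to $\Gamma=\int_0^1V\,dV\,V$, so $\tr\Gamma=d/3$. Therefore
\[
\sum_k\lambda_k(V)^2=\tr C^2-2\tr PC^2+\|\Gamma\|^2=\frac d{90}+\left\|\Gamma-\frac13I_d\right\|^2,
\]
and the variance is twice this sum.

(ii) Lemma \ref{key} for $J_n$ gives (\ref{major}) in the limit.
It says that $(\lambda_k(V))$ is weakly majorized by the decreasing sequence $(\mu_k)$.
Every symmetric, convex, non-decreasing function on $[0,\infty)^m$ preserves weak majorization
(Marshall, Olkin and Arnold (2011), Chapter 3).
Apply this to $l\mapsto\sum_{k\leq m}l_k^p$ and to $l\mapsto E[(\sum_{k\leq m}l_k\xi_k^2-c)_+]$, and let $m\to\infty$.

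The first choice, with Jensen's inequality and (\ref{Bernoulli}), gives $\sum_k\lambda_k(V)^p\leq\sum_k\mu_k^p\leq d\beta_p$.
The second gives the comparison for non-decreasing convex $\psi$, and then for all convex $\psi$ because both means are $d/6$.
Finally, Lemma 1 of Laurent and Massart (2000) states that, for non-negative weights $l_k$,
\[
\Pr\left(\sum_kl_k(\xi_k^2-1)>2\Big(x\sum_kl_k^2\Big)^{1/2}+2x\max_kl_k\right)\leq e^{-x}.
\]
It extends to summable sequences by a passage to the limit, and (\ref{tail}) follows.
\qed

\vskip10pt
{\it Proof of Theorem \ref{lower}.}
Here $b=b_d$ and $b(u)^\top b(s)=\sum_{|j|<d}\cos(j\pi u)\cos(j\pi s)$.
Put $f_l(u)=\sqrt2\cos l\pi u$ and $g_l(u)=\sqrt2\sin l\pi u$.
The functions $f_l$, $l\geq d$, are orthonormal and satisfy $Qf_l=f_l$.
Integrating and using the symmetry $j\leftrightarrow-j$, we find for $l\geq d$ that
\[
Jf_l(u)=\sum_{|j|<d}\frac{\cos(j\pi u)\,g_{l+j}(u)}{\pi(l+j)}=\sum_{|j|<d}\frac{g_l(u)+g_{l+2j}(u)}{2\pi(l+j)}.
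\]
Since $|j|<l$, the function $g_{l+2j}$ is orthogonal to $g_l$ unless $j=0$. Hence, with $l=d+k-1$,
\[
2\pi\|Jf_l\|\geq2\pi\langle Jf_l,g_l\rangle=\frac1l+\sum_{i=k}^{k+2d-2}\frac1i
\geq\sum_{i=k}^{k+2d-1}\frac1i\geq\log\left(1+\frac{2d}k\right).
\]
By Ky Fan's maximum principle,
$\sum_{k\leq m}\lambda_k(V_d^{\cos})\geq\sum_{k\leq m}\|Jf_{d+k-1}\|^2\geq\sum_{k\leq m}q_d(k)$.
Also $q_d(k)\geq\mu_{k+1}$, because $q_d$ decreases.
The comparison of expectations follows as in the preceding proof.
For $k=1$ and $d\geq2$ we have $1/d+\sum_{i=1}^{2d-1}1/i\geq7/3$, which gives the last claim.
\qed

\vskip10pt
{\it Proof of Corollary \ref{cor}.}
For $0<x\leq1$ we have $2\pi\sqrt{q_d(x)}\leq\log(2d+1)+\log(1/x)$.
So (i) follows from (\ref{main}) with $m=1$ and Minkowski's inequality.
The same estimate gives $\int_0^1q_d^p=O((\log d)^{2p})$. By Theorem \ref{lower} and weak majorization,
\[
\sum_k\lambda_k(V_d^{\cos})^p\geq\sum_kq_d(k)^p\geq\int_1^\infty q_d(x)^pdx=d\beta_p-O((\log d)^{2p}),
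\]
which together with Theorem \ref{upper} proves (ii).

For (iii), let $V_d$ be any clock of dimension $d$, and let $r_d\in[1,3]$ be the ratio of $\Var\CW(V_d)$ to $d/45$.
Since $\lambda_1(V_d)^2/\sum_k\lambda_k(V_d)^2\leq90\mu_1^2/d\to0$, Lyapunov's theorem shows that
the standardized $\CW(V_d)$ is asymptotically standard Gaussian.
In particular $c_{d,\alpha}=d/6+(z_\alpha+o(1))\sqrt{d/45}$, and
\[
\Pr(\CW(V_d)>c_{d,\alpha})=1-\Phi(z_\alpha/\sqrt{r_d})+o(1).
\]
As $z_\alpha>0$, the main term increases with $r_d$.
For the cosine clock $r_d\to3$, by the case $p=2$ above.
\qed

\section{Example A: Linear regression}\label{A}

Here the upper bound holds for finite samples.
Put $b_k=(\sum_jx_jx_j^\top)^{-1/2}x_k$, so that $P=(b_j^\top b_k)$ is the hat matrix
and $\widehat\varepsilon=Q\varepsilon$ is the vector of residuals.
The $Z$-process is $Z_n(k/n)=\sum_{j\leq k}b_j\widehat\varepsilon_j$.
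Evaluate $\CW_n$ at the midpoints of its jumps:
\[
\widetilde\CW_n=\sum_{k=1}^n\left\{b_k^\top\frac{Z_n((k-1)/n)+Z_n(k/n)}2\right\}^2=\|JQ\varepsilon\|^2,
\]
where $J$ is the lower triangle of $P$ with the diagonal halved.
Lemma \ref{key} applies to $J$ directly.
Hence, for every $n$ and every design of rank $d$, with no condition on the leverages,
$E[\psi(\widetilde\CW_n)]\leq E[\psi(\CW_d^*)]$ for all non-decreasing convex $\psi$, and (\ref{tail}) holds for $\widetilde\CW_n$.

For the trigonometric trend $x_k=b_d(k/n)$, with $b_d(\cdot)$ from Section \ref{notations},
the score is a Gaussian process with independent increments whose covariance is a Riemann sum for $V_d^{\cos}$.
So [N] holds with the cosine clock.

\section{Example B: Volatility of diffusion process}\label{B}

The estimating function of Negri and Nishiyama (2012) is
\[
\dot{\BM}_n(u,\theta)=\frac1n\sum_{k=1}^{[un]}g(X_{(k-1)/n})
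\left\{n|X_{k/n}-X_{(k-1)/n}|^2e^{-2\theta^\top g(X_{(k-1)/n})}-1\right\}.
\]
Take $X_0=0$, $\theta_0=0$, a constant drift $S=\nu>0$ and $g(x)=b_d(x/\nu)$.
The variables $\zeta_k=\sqrt n(w_{k/n}-w_{(k-1)/n})$ and $\zeta_k^2-1$ are uncorrelated,
and the drift contributes $O_P(n^{-1/2})$ to $\sqrt n\dot{\BM}_n(\cdot,0)$.
Donsker's theorem and the convergence of stochastic integrals (Kurtz and Protter (1991)) give
\[
\sqrt n\dot{\BM}_n(u,0)\to^d\sqrt2\int_0^ug(X_s)dB_s\quad\mbox{in }D[0,1],
\]
jointly with $w$, where $B$ is a Brownian motion independent of $w$.
The information is $2\int_0^ug(X_s)g(X_s)^\top ds$, and it is estimated by its Riemann sum.
It is almost surely regular at $u=1$, because the cosines are linearly independent on every interval.
The contrast is concave, so $\widehat\theta_n$ is consistent, and the Taylor expansion yields [N] with a random clock $V$.

As $\nu\to\infty$, $g(X_s)=b_d(s+w_s/\nu)$ converges to $b_d(s)$ uniformly, almost surely.
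So $J$ converges in the Hilbert--Schmidt norm to the operator of the cosine clock, and $\CW(V)\to^d\CW(V_d^{\cos})$.
Thus the worst size in Corollary \ref{cor} (iii) is approached within this model, with smooth and bounded $g$.

\section{Example C: Cox's regression model}\label{C}

Consider two arms of equal size, with a log hazard ratio expanded in $d$ cosines: $n$ is even and $x_t^k=(-1)^kb_d(t)$.
Suppose that $\theta_0=0$ and that the baseline hazard is $1$.
The normalized partial likelihood score at $\theta_0$ is
\[
\frac1{\sqrt n}\sum_{k=1}^n(-1)^k\int_0^ub_d(t)dN_t^k.
\]
It is a martingale with jumps of order $n^{-1/2}$ and predictable variation exactly $V_d^{\cos}(u)$.
The observed information is
\[
\frac1n\sum_{k=1}^n\int_0^u\frac{b_d(t)b_d(t)^\top}{\cosh^2(\theta^\top b_d(t))}dN_t^k,
\]
which converges in probability to $V_d^{\cos}(u)$, uniformly in $u$, as $n\to\infty$ and $\theta\to0$.
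The argument of Andersen and Gill (1982) gives [N] with the cosine clock.
Theorem \ref{lower} and Corollary \ref{cor} (iii) therefore describe the null limit of $\CW_n$ in this trial.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andersen, P.K. and Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. {\em Ann. Statist.} {\bf 10}, 1100--1120.
\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.} {\bf 6}, 170--176.
\item Colzani, L., Laeng, E. and Monz\'on, L. (2010). Variations on a theme of Boole and Stein--Weiss. {\em J. Math. Anal. Appl.} {\bf 363}, 225--229.
\item Dinh, T.H., Le, C.T. and Vuong, T.D. (2026). Positive planar measures for spectral pinching and the corrected BMV conjecture. arXiv:2610.31851.
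\item Gohberg, I.C. and Krein, M.G. (1970). {\em Theory and Applications of Volterra Operators in Hilbert Space.} Amer. Math. Soc.
\item Hansen, B.E. (2000). Testing for structural change in conditional models. {\em J. Econometrics} {\bf 97}, 93--115.
\item Hein\"avaara, O. (2023). Tracial joint spectral measures. arXiv:2310.03227.
\item Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.
\item Hjort, N.L. and Koning, A.J. (2002). Tests for constancy of model parameters over time. {\em J. Nonparametr. Statist.} {\bf 14}, 113--132. Also arXiv:2605.16335.
\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. In {\em Change-point Problems}, IMS Lecture Notes Monogr. Ser. {\bf 23}, 157--169.
\item Khmaladze, E.V. (1981). Martingale approach in the theory of goodness-of-fit tests. {\em Theory Probab. Appl.} {\bf 26}, 240--257.
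\item Kiefer, J. (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v.~Mises tests. {\em Ann. Math. Statist.} {\bf 30}, 420--447.
\item Kurtz, T.G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. {\em Ann. Probab.} {\bf 19}, 1035--1070.
\item Kval{\o}y, J.T. and Neef, L.R. (2004). Tests for the proportional intensity assumption based on the score process. {\em Lifetime Data Anal.} {\bf 10}, 139--157.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\em Ann. Statist.} {\bf 28}, 1302--1338.
\item Lin, D.Y., Wei, L.J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. {\em Biometrika} {\bf 80}, 557--572.
\item Long, Z. (2026). Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections. arXiv:2610.10158.
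\item Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). {\em Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.
\item Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.
\item Nyblom, J. (1989). Testing for the constancy of parameters over time. {\em J. Amer. Statist. Assoc.} {\bf 84}, 223--230.
\item Stein, E.M. and Weiss, G. (1959). An extension of a theorem of Marcinkiewicz and some of its applications. {\em J. Math. Mech.} {\bf 8}, 263--284.
\end{list}

\end{document}
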